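\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\eM}{\mathsf{e2e}-M}
\newcommand{\cM}{\mathsf{CoT}-M}

\begin{document}
\title{A Short Proof of the Taxonomy of Online Autoregressive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autoregressive model answers a prompt by running a next-token generator for $M$ steps and returning the last token. Doron-Arad, Mehalel and Mossel determined how the optimal mistake bound for learning this answer can grow with $M$. When the generators form a class of finite Littlestone dimension, the growth is at most logarithmic, and every well-behaved rate up to the logarithm occurs. Their proof uses an explicit class for the sub-logarithmic rates and a separate probabilistic construction for the tight logarithmic bound.

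We obtain all these rates from one explicit family of infinite binary words. Its analysis consists of reading one symbol of a word and counting the words in which that symbol is $1$. The proof also gives somewhat more: every rate is realized at every base dimension $d$, and the worst-case mistake bound is $(1+o(1))\,d\log_2 M$.
\end{abstract}

\section{Introduction}

A language model may produce many intermediate tokens before it commits to an answer. A learner who sees only the answer cannot tell at which of these steps its own model went wrong. One would therefore like to know how much harder learning becomes as the hidden computation gets longer.

Joshi et al.~\cite{JVB} formalized this question in the PAC model. Hanneke, Mehalel and Moran~\cite{HMM} showed that the sample complexity can grow at essentially any rate between constant and linear. Doron-Arad, Mehalel and Mossel~\cite{DMM} then established the online counterpart, in which the rates range from constant to logarithmic. This taxonomy is the main result of~\cite{DMM}, and the purpose of the present paper is to prove it more simply.

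\subsection{The autoregressive online learning model}

A \emph{next-token generator} is a map $f:\{0,1\}^\star\to\{0,1\}$. From a prompt $x$ it generates the tokens
\[
z_1=f(x),\qquad z_2=f(xz_1),\qquad\ldots,\qquad z_M=f(xz_1\cdots z_{M-1}).
\]
Its \emph{chain of thought} is $f^{\cM}(x):=z_1\cdots z_M$, and its \emph{end-to-end output} is $f^{\eM}(x):=z_M$. For a nonempty class $\cF$ of generators, called a \emph{base class}, put
\[
\cF^{\cM}:=\{f^{\cM}:f\in\cF\},\qquad \cF^{\eM}:=\{f^{\eM}:f\in\cF\}.
\]
In end-to-end learning, an adversary presents prompts one at a time. For each prompt $x$, the learner guesses $f^{\eM}(x)$, where $f\in\cF$ is fixed and unknown, and is then told the right value. The optimal worst-case number of wrong guesses is the Littlestone dimension $\LD(\cF^{\eM})$, which is recalled in Section~\ref{sec:prel}. Logarithms are in base $2$.

\section{Results}

The taxonomy has three parts, Theorems~2.3--2.5 of~\cite{DMM}. We prove each of them in a slightly stronger form. The first is a ceiling that applies to all classes.

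\begin{theorem}\label{thm:ceiling}
Every base class $\cF$ satisfies $\LD(\cF^{\eM})\le 4\,\LD(\cF)\log(2M)$ for all $M\ge1$.
\end{theorem}

Theorem~\ref{thm:ceiling} is proved in Section~\ref{sec:ceiling}. The bound stated in~\cite{DMM} is $O(\LD(\cF)\log(\LD(\cF)M))$.

The second part describes the rates below the ceiling. Fix a constant $M_0$. Following~\cite{DMM}, call $r:\N_+\to\N_+$ a \emph{well-behaved sub-logarithmic growth rate} if it is non-decreasing, satisfies $r(a+b)\le r(a)+r(b)$ for all $a,b$, and satisfies $r(M)\le\frac14\log M$ for $M\ge M_0$.

\begin{theorem}\label{thm:taxonomy}
Let $r$ be a well-behaved sub-logarithmic growth rate and let $d\in\N_+$. Some base class $\cF$ with $\LD(\cF)=d$ satisfies
\[
d\,r(M)\le\VC(\cF^{\eM})\le\LD(\cF^{\eM})\le d\,(2r(M)+1)\qquad\text{for all }M\ge M_0.
\]
\end{theorem}

The case $d=1$ is proved in~\cite{DMM}, with $10r(M)+1$ on the right. The third part says that the ceiling is attained, even by the VC dimension.

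\begin{theorem}\label{thm:log}
Let $d\in\N_+$. Some base class $\cF$ with $\LD(\cF)=d$ satisfies
\[
\VC(\cF^{\eM})\ge d\,(\lfloor\log M\rfloor-1)\qquad\text{for all }M\ge4.
\]
\end{theorem}

The version in~\cite{DMM}, which answered a question of~\cite{JVB}, has $\LD(\cF)=O(d)$ and a lower bound of $\Omega(d\log M)$. The leading constant in Theorem~\ref{thm:log} is optimal, by the remark at the end of Section~\ref{sec:ceiling}. Theorems~\ref{thm:taxonomy} and~\ref{thm:log} are proved together in Section~\ref{sec:taxonomy}.

For completeness, Section~\ref{sec:cot} records the companion bound for chain-of-thought feedback. We do not revisit the separate results of~\cite{DMM} on linear, non-Littlestone and stochastic generators.

\section{Proof sketches of the main results}

\subsection{Proof sketch of Theorem~\ref{thm:ceiling}: the ceiling}

A generator produces $mM$ tokens while descending a Littlestone tree of depth $m$. An optimal learner for $\cF$ mispredicts at most $\LD(\cF)$ of them, and the positions of these errors determine the whole descent. So a shattered tree has no more leaves than there are possible error sets.

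The resulting inequality is the one used in~\cite{DMM}, where it is derived by inflating the tree and citing a Sauer--Shelah--Perles lemma for trees. We reach it directly, using the encoding by error sets of Ben-David, P\'al and Shalev-Shwartz~\cite{BPS}. The improved bound comes only from a sharper, standard estimate of a binomial sum.

\subsection{Proof sketch of Theorems~\ref{thm:taxonomy} and~\ref{thm:log}: realizing the rates}

The main simplification is here. Each nonempty binary string $y$ gets an infinite word, and a generator that recites this word. The position of the first $1$ in the word identifies $y$. After a delay, the word repeats $y$ forever. For strings of length two and a delay of three, the words are
\[
\begin{array}{ccccl}
w_{00}= & 0000 & 1000 & 000 & 00\,00\,00\cdots\\
w_{01}= & 0000 & 0100 & 000 & 01\,01\,01\cdots\\
w_{10}= & 0000 & 0010 & 000 & 10\,10\,10\cdots\\
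w_{11}= & 0000 & 0001 & 000 & 11\,11\,11\cdots
\end{array}
\]
No two generators output $1$ on the same string, so the base class has dimension one. Once $M$ is large enough to reach the periodic part, the prompts $0,00,\ldots,0^{|y|}$ read off a rotation of $y$, and so they are shattered. In the example this happens for all $M\ge11$. The delays control which lengths $|y|$ are within reach of $M$ steps, and thereby set the growth rate. With no delays, the rate is logarithmic. Taking $d$ disjoint copies multiplies all the bounds by $d$.

The idea of marking a generator by the position of a $1$, waiting, and then printing its index for shifted prompts to read is due to Hanneke and Moran. It underlies the class in~\cite[Section~8.1]{DMM}. That class has a separate block of functions for each generation length, on top of a common baseline function, and it is analyzed through a multi-phase learner that treats near and distant blocks differently. The periodic tails let each of our words serve all large generation lengths at once, and a single count replaces the learner. The same words also replace all of~\cite[Section~8.2]{DMM}: the random class, the union bound over trees, the concentration argument and the gluing lemma.

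\section{Future work}

\paragraph{The second-order term.}
For base dimension $d$, the worst-case mistake bound lies between $d(\log M-2)$ and $d(\log M+\log\log M+O(1))$. Our arguments do not decide whether the $\log\log M$ term is needed.

\paragraph{Irregular rates.}
Delays produce only monotone rates. It would be interesting to describe all functions $M\mapsto\LD(\cF^{\eM})$ that arise from Littlestone classes, up to constant factors.

\section{Additional related work}

\paragraph{The statistical setting.}
The bound $\VC(\cF^{\eM})=O(\LD(\cF)\log M)$ is due to~\cite{JVB}. Generators that follow a fixed word, and products of classes over disjoint sets of prompts, are known devices; compare the constructions in~\cite[Appendix~E]{JVB} and~\cite{HMM}.

\paragraph{Later developments.}
Subsequent papers treat the optimal sample complexity with chain-of-thought supervision~\cite{Li}, stochastic generators~\cite{DMMs}, and the VC dimension of autoregressive linear thresholds~\cite{DMMl}. We know of no earlier proof of the online taxonomy besides that of~\cite{DMM}.

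\section{Technical preliminaries}\label{sec:prel}

A \emph{Littlestone tree} of depth $m$ assigns an instance $x_u$ to each $u\in\{0,1\}^{<m}$. A binary class $\cH$ \emph{shatters} the tree if for each branch $b\in\{0,1\}^m$ some $h\in\cH$ has $h(x_{b_1\cdots b_{i-1}})=b_i$ for all $i\le m$. The \emph{Littlestone dimension} $\LD(\cH)$ is the supremum of the depths of shattered trees. A set of instances is \emph{shattered} if $\cH$ realizes all its labelings, and $\VC(\cH)$ is the supremum of the sizes of such sets. Placing one element of a shattered set on each level of a tree shows that $\VC(\cH)\le\LD(\cH)$.

The taxonomy relies on just one outside result.

\begin{theorem}[Littlestone~\cite{Lit}]\label{thm:lit}
The smallest worst-case number of mistakes of a deterministic online learner, over sequences labeled by a member of $\cH$, equals $\LD(\cH)$.
\end{theorem}

We also use a counting form of the familiar strategy of predicting $0$ until the first mistake and then halving.

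\begin{lemma}\label{lem:sparse}
Let $k\in\N_+$. If every instance is labeled $1$ by fewer than $2^k$ members of $\cH$, then $\LD(\cH)\le k$.
\end{lemma}

\begin{proof}
In a shattered tree of depth $k+1$, the $2^k$ branches that start with $1$ are realized by distinct functions, and all of these label the root instance $1$.
\end{proof}

\section{Upper bound for end-to-end learning}\label{sec:ceiling}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
We may assume that $d:=\LD(\cF)$ is finite. Fix a deterministic learner $\Lrn$ for $\cF$ that makes at most $d$ mistakes, and a tree $(x_u)$ of depth $m$ shattered by $\cF^{\eM}$.

Each $f\in\cF$ descends the tree: at vertex $u$ it generates $M$ tokens from $x_u$, and moves to the child named by the last token. This evaluates $f$ a total of $mM$ times. Feed these $mM$ labeled examples to $\Lrn$ in order, and let $E(f)\subseteq\{1,\ldots,mM\}$ be the set of times at which $\Lrn$ errs. Then $|E(f)|\le d$.

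The set $E(f)$ determines the descent. Indeed, the tokens generated so far determine the next input to $f$ and the prediction of $\Lrn$ on it, and $E(f)$ tells whether the next token is this prediction or its complement. All $2^m$ leaves are reached, so for every $\lambda\ge1$,
\begin{equation}\label{eq:count}
2^m\le\sum_{j\le d}\binom{mM}{j}\le\sum_{j\ge0}\binom{mM}{j}\lambda^{d-j}=\lambda^d\Bigl(1+\frac1\lambda\Bigr)^{mM}\le\lambda^de^{mM/\lambda}.
\end{equation}
Take $\lambda=2M$. Since $e^{1/2}<2^{3/4}$, we get $2^{m/4}\le(2M)^d$, that is, $m\le4d\log(2M)$.
\end{proof}

\paragraph{The leading constant.}
Taking $\lambda=M\log M$ in~\eqref{eq:count} gives $m\bigl(1-\frac{\log e}{\log M}\bigr)\le d\log(M\log M)$. Hence $\LD(\cF^{\eM})\le d(\log M+\log\log M+O(1))$ for $M\ge4$. Together with Theorem~\ref{thm:log}, this shows that the worst case is $(1+o(1))\,d\log M$ as $M\to\infty$, uniformly in $d$.

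\section{The taxonomy of end-to-end learning}\label{sec:taxonomy}

Fix a non-decreasing function $\rho:\N_+\to\N_+\cup\{\infty\}$. For $n\in\N_+$, define the \emph{delay} $g_n$ to be the number of $t\in\N_+$ with $\rho(t)<n$; it may be $0$ or $\infty$. These $t$ form an initial segment of $\N_+$, so
\begin{equation}\label{eq:delay}
g_n<t\iff n\le\rho(t).
\end{equation}
Both remaining theorems follow from the next statement by a choice of $\rho$.

\begin{proposition}\label{prop:main}
For every $d\in\N_+$ there is a base class $\cF$ such that, for all $M,n\in\N_+$:
\begin{enumerate}
\item $\VC(\cF)=\LD(\cF)=d$.
\item $\VC(\cF^{\eM})\ge dn$ whenever $M\ge2^{n+1}+g_n$.
\item $\LD(\cF^{\eM})\le d\,(\rho(M)+1)$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:main} for $d=1$}

For $n\ge1$ and $y\in\{0,1\}^n$, let $e_y$ be the string of length $2^n$ that has a single $1$, in the position given by the lexicographic rank of $y$. Define the infinite word
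\[
w_y:=0^{2^n}\;e_y\;0^{g_n}\;y\,y\,y\cdots .
\]
We call $yyy\cdots$ the \emph{tail}. If $g_n=\infty$, the word ends in zeros and has no tail. The first $1$ of $w_y$ lies at a position in $(2^n,2^{n+1}]$, and this position determines $n$ and then $y$. Therefore
\begin{equation}\label{eq:unique}
\text{a string containing a $1$ is a prefix of $w_y$ for at most one $y$.}
\end{equation}
Let $\cW$ consist of the generators $f_y$, one for each nonempty binary string $y$, where
\[
f_y(x)=1\iff x1\text{ is a prefix of }w_y.
\]
On a prefix of $w_y$, the generator $f_y$ outputs the next symbol of $w_y$. On any other string it outputs $0$, and the extended string is again not a prefix. Writing $w[j]$ for the $j$-th symbol of $w$, we thus have
\begin{equation}\label{eq:read}
f_y^{\eM}(x)=
\begin{cases}
w_y[\,|x|+M\,]&\text{if $x$ is a prefix of $w_y$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
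We check the three items for $\cW$.

\paragraph{First item.}
By~\eqref{eq:unique} applied to $x1$, each string $x$ is labeled $1$ by at most one generator. Lemma~\ref{lem:sparse} gives $\LD(\cW)\le1$. Also $f_0(00)\ne f_1(00)$, so $\VC(\cW)\ge1$.

\paragraph{Second item.}
The prompts $0^1,\ldots,0^n$ are prefixes of $w_y$ for every $y\in\{0,1\}^n$. By~\eqref{eq:read}, their labels under $f_y^{\eM}$ are $w_y[M+1],\ldots,w_y[M+n]$. Since $M\ge2^{n+1}+g_n$, these symbols lie in the tail, and they spell $y$ rotated by $M-2^{n+1}-g_n$ places. This rotation does not depend on $y$, so all $2^n$ labelings occur.

\paragraph{Third item.}
We may assume that $\rho(M)$ is finite. Fix a prompt $x$; we count the $y$ with $f_y^{\eM}(x)=1$. If $x$ contains a $1$, there is at most one, by~\eqref{eq:unique} and~\eqref{eq:read}. Otherwise, for each such $y$, the prompt is a prefix of $w_y$ that ends before the first $1$, and $w_y[\,|x|+M\,]=1$. There are two possibilities.
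\begin{itemize}
\item This symbol is the first $1$ of $w_y$. That happens for at most one $y$.
\item This symbol is in the tail. Then the first $M-1$ generated tokens include the entire block $0^{g_{|y|}}$. So $g_{|y|}<M$, and $|y|\le\rho(M)$ by~\eqref{eq:delay}.
\end{itemize}
The count is therefore at most $1+(2+4+\cdots+2^{\rho(M)})<2^{\rho(M)+1}$. Lemma~\ref{lem:sparse} gives $\LD(\cW^{\eM})\le\rho(M)+1$.\qed

\subsection{Proof of Proposition~\ref{prop:main} for general $d$}

Call the strings $1,01,\ldots,0^{d-1}1$ \emph{headers}. A string begins with at most one of them. For a binary class $\cH$ on $\{0,1\}^\star$, let $\cH^{(d)}$ contain, for each $(h_1,\ldots,h_d)\in\cH^d$, the function that maps $0^{j-1}1x$ to $h_j(x)$ for $1\le j\le d$, and maps strings with no header to $0$. Then
\begin{equation}\label{eq:product}
d\,\VC(\cH)\le\VC(\cH^{(d)})\le\LD(\cH^{(d)})\le d\,\LD(\cH).
\end{equation}
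For the first inequality, place a copy of a shattered set after each header. For the last, run a separate optimal learner for each header, and predict $0$ on strings with no header.

Take $\cF:=\cW^{(d)}$. A prompt with a header keeps it throughout the generation. A prompt with no header generates only zeros: every header ends in $1$, so appending $0$ cannot create one. Hence $\cF^{\eM}=(\cW^{\eM})^{(d)}$. All three items now follow from the case $d=1$, by applying~\eqref{eq:product} to $\cW$ and to $\cW^{\eM}$.\qed

\subsection{Proofs of Theorems~\ref{thm:taxonomy} and~\ref{thm:log}}

\begin{proof}[Proof of Theorem~\ref{thm:taxonomy}]
Apply Proposition~\ref{prop:main} with $\rho:=2r$. The first and third items give $\LD(\cF)=d$ and the upper bound. For the lower bound, let $M\ge M_0$ and $n:=r(M)$. Monotonicity and sub-additivity give $n\le2r(\lceil M/2\rceil)=\rho(\lceil M/2\rceil)$, so $g_n\le M/2$ by~\eqref{eq:delay}. Also $n+2\le4n\le\log M$, so $2^{n+1}\le M/2$. Thus the second item applies.
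\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Apply Proposition~\ref{prop:main} with $\rho\equiv\infty$. All delays are $0$, so the second item applies with $n:=\lfloor\log M\rfloor-1$.
\end{proof}

\section{Learning with chain-of-thought supervision}\label{sec:cot}

When the whole chain is revealed, the dependence on $M$ disappears. The argument below is the reduction that~\cite{DMM} uses for efficient learning, and we claim no novelty for it. It works over any token alphabet, because Theorem~\ref{thm:lit} holds for every label set once the two edges leaving a vertex may carry any two distinct labels~\cite{DSBS}.

\begin{theorem}[{\cite[Theorem~2.1]{DMM}}]
Over any alphabet, $\LD(\cF^{\cM})\le\LD(\cF)$ for all $\cF$ and $M$.
\end{theorem}

\begin{proof}
Maintain an optimal deterministic learner $\Lrn$ for $\cF$, extended arbitrarily to unrealizable histories. Given a prompt, predict the chain obtained by running a copy of $\Lrn$ for $M$ steps and telling it each time that it was right. When the true chain is revealed, feed its $M$ next-token examples to $\Lrn$ itself. If the predicted chain was wrong, then at its first wrong token $\Lrn$ and the copy have the same history and input, so $\Lrn$ errs there too. This can happen at most $\LD(\cF)$ times.
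\end{proof}

\end{document}
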